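# Local Optima of ReLU Contrastive Learning: Stability without Roughness, a Sharp Count, and Attractive Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian (2023) showed that nonlinearity creates multiple local optima in one-layer contrastive learning. His guarantees are local and conditional: a locally maximal eigenvector (LME) is stable if its eigengap exceeds a roughness measure, and power iteration finds a critical point from a good initial guess if the gated covariance is Lipschitz. We strengthen these results for ReLU networks without augmentation. First, every LME is a stable strict local optimum, whatever its roughness, and every sufficiently accurate approximate LME is close to a local optimum. Second, the largest possible number of strict local optima on $N$ samples in $\mathbb R^d$ is $\Theta(N/d)^{d-1}$. Third, in the latent summation model the initial guess is unnecessary. In high dimension, under the same sparsity threshold that makes the patterns LMEs, a randomly initialized node converges to a pattern with probability $1-o(1)$, although there can be exponentially many other local optima. We determine the attractive basins up to a set of vanishing measure and derive the sharp width $d\log d$ for learning $d$ equally frequent patterns.

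## 1 Introduction

For a fixed weighting of sample pairs, a linear node trained by contrastive learning (CL) recovers one principal component (Tian, 2022). A ReLU node sees only the data on one side of a hyperplane. The relevant covariance $A(w)$ then depends on the weight $w$, so different nodes can learn different patterns.

Tian (2023) made this precise through *locally maximal eigenvectors* (LMEs), unit vectors $w$ that are simple top eigenvectors of $A(w)$. His Theorem 1 says that an LME is stable if its eigengap exceeds a roughness $\rho(w)$. His Theorem 3 says that power iteration converges to a critical point if it starts from an approximate LME and $A$ has a sufficiently small Lipschitz constant. He suggested that wide networks work by collecting many such optima. The distribution of the optima, their attractive basins, and the probability of reaching them were left open.

The hypotheses of these theorems are restrictive. The roughness can be infinite, and for finitely supported data $A$ is piecewise constant, hence Lipschitz only if it is constant.

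We first show that a change of ReLU gates has a favorable sign: to second order, it can only lower the energy. This removes the roughness condition (Theorem 1) and gives an existence theorem for local optima with no Lipschitz assumption (Theorem 2). We then determine how many local optima there can be (Theorem 3).

Finally, we answer the question about basins in Tian's latent summation model. This model can have exponentially many local optima that mix several patterns (Proposition 1). Nevertheless, a random initialization is very likely to converge to a single pattern, the one with the largest skewness-weighted initial correlation (Theorem 4). This holds for gradient ascent with any learning rate and for power iteration.

**Related works.** Tian (2022) proves convergence of one ReLU node for nonnegative one-hot inputs. Wen & Li (2021) study feature learning in CL on sparse coding data with augmentation, and Meng & Wang (2024) derive a high-dimensional limit for finitely many features in Gaussian noise. Kim et al. (2019) prove local convergence of power iteration for $C^2$ scale-invariant objectives, a class that does not contain ours. Álvarez-López et al. (2026) describe maximizers of sums of squared ReLUs through eigenvectors on activation regions, a viewpoint also used in our counting upper bound.

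The results closest to Theorem 4 concern orthogonal tensor decomposition (Anandkumar et al., 2014), $\ell_1$ dictionary learning with Bernoulli–Gaussian coefficients (Bai et al., 2019), and Gaussian multi-index models (Şimşek et al., 2025). The rule that the largest weighted initial coordinate wins, the use of an initial gap, and the coupon-collector argument come from this literature. In those settings, polynomial or Gaussian structure gives an explicit population objective whose geometry can be analyzed directly. Here the gradient is discontinuous and has many mixed local optima, so we must prove that the trajectory avoids them. We use Esseen's smoothing method and the idea that generic coefficients improve the normal approximation of discrete sums (Klartag & Sodin, 2012). The new step is to show that this genericity survives training.

## 2 Problem Setup

**Notation.** Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean or operator norm, and $h(z)=z_+=\max(z,0)$ with $h'(0)=0$. We write $\mathbb V$ for variance or covariance, $G$ for a standard Gaussian variable, and $\varphi,\Phi$ for its density and distribution function.

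We use the $\alpha$-CL framework without augmentation. Let $x,x'\in\mathbb R^d$ be independent samples with $\mathbb E\|x\|^2<\infty$, and let $\alpha=\alpha(x,x')\in(0,1]$ be a symmetric pairwise importance. As in Tian (2023), $\alpha$ is held fixed when the landscape is studied. With the gated input $\tilde x=x\,\mathbb I[w^\top x>0]$, define

$$A(w)=\tfrac12\mathbb E\big[\alpha\,(\tilde x-\tilde x')(\tilde x-\tilde x')^\top\big],\qquad \mathcal E(w)=\tfrac12w^\top A(w)w,\qquad g(w)=A(w)w .$$

A finite batch corresponds to its empirical distribution, with $\alpha$ allowed to depend on the sample indices. Symmetrizing $\alpha_{ij}$ or changing its diagonal does not change $A$, so uniform, Gaussian and InfoNCE weights are all covered. For $\alpha\equiv1$ we have $A(w)=\mathbb V[\tilde x]$ and $2\mathcal E(w)=\mathbb V[h(w^\top x)]$.

The $K$ nodes of a one-layer network evolve independently on the unit sphere:

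$$\dot w=P_w^\perp A(w)w,\qquad P_w^\perp=I-ww^\top. \tag{1}$$

A *local optimum* is a local maximum of $\mathcal E$ on the sphere. We also study the iteration

$$w(t+1)=\frac{(1-\eta)w(t)+\eta\,g(w(t))}{\|(1-\eta)w(t)+\eta\,g(w(t))\|},\qquad 0<\eta\le1. \tag{2}$$

For $\eta<1$ this is projected gradient ascent with learning rate $\eta/(1-\eta)$. For $\eta=1$ it is Tian's power iteration.

**Definition 1 (LME; Tian, 2023).** A unit vector $w_*$ is an LME if it is a top eigenvector of $A(w_*)$ and the gap $\lambda_{\rm gap}=\lambda_1-\lambda_2$ between the two largest eigenvalues is positive.

**Latent summation model.** Here $\alpha\equiv1$ and $x=\sum_{m=1}^dy_mu_m$, where the *patterns* $u_m$ are orthonormal and the $y_m$ are independent standardized Bernoulli variables:

$$y_m=\frac{b_m-q_m}{\sqrt{q_m(1-q_m)}},\quad b_m\sim{\rm Bernoulli}(q_m),\qquad \kappa_m:=\mathbb Ey_m^3=\frac{1-2q_m}{\sqrt{q_m(1-q_m)}} .$$

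As Tian computed, $A(u_m)=(1-q_m)^2u_mu_m^\top+q_m(I-u_mu_m^\top)$. Thus $u_m$ is an LME exactly when $q_m<q_*:=(3-\sqrt5)/2$.

## 3 Local optima for general data

The proofs for this section are in Appendix A.

### 3.1 Every LME is a local optimum

The roughness $\rho(w)$ is the least constant with $\|(A(v)-A(w))w\|\le\rho(w)\|v-w\|+O(\|v-w\|^2)$ near $w$. It discards the direction in which $A$ changes. We keep that information by studying

$$R_w(u):=u^\top\big(A(w+u)-A(w)\big)(w+u).$$

**Lemma 1 (One-sided effect of gating).** Suppose $\mathcal E(w)>0$.

(a) $\limsup_{u\to0}R_w(u)/\|u\|^2\le0$.

(b) If $\alpha\ge\alpha_0>0$ and $M_3:=\sup_{\|u\|=1}\mathbb E|u^\top x|^3<\infty$, then for all $u$,

$$R_w(u)\le\Lambda\|u\|^3,\qquad \Lambda:=\frac{4M_3}{\alpha_0\,\mathbb Eh(w^\top x)} .$$

**Theorem 1 (Stability without roughness).** Every LME $w_*$ is a strict local optimum. For each $\epsilon\in(0,\lambda_{\rm gap})$, every classical or Filippov solution of (1) that starts sufficiently close to $w_*$ satisfies

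$$\tan\angle(w(t),w_*)\le e^{-(\lambda_{\rm gap}-\epsilon)t}\tan\angle(w(0),w_*).$$

No density or kernel structure is needed, and the data may have atoms on the hyperplane $w_*^\top x=0$. In this setting, $\alpha$ affects which points are LMEs, but not whether an LME is stable.

**Remark.** The theorem does not extend to arbitrary augmentation, where the large-batch energy for uniform $\alpha$ is half the variance, over samples, of the mean activation of their views. Take two equally likely samples. The first has views $e_1,e_2,-e_2$ with probabilities $\frac12,\frac14,\frac14$, and the second has the single view $0$. Then $e_1$ is an LME, but it is a local minimum of $\mathcal E(w)\propto(2(w_1)_++|w_2|)^2$.

### 3.2 Finding local optima near an initial guess

For a unit vector $w$, define its residual and gap by

$$\zeta=\|P_w^\perp A(w)w\|,\qquad \Gamma=w^\top A(w)w-\max_{u\perp w,\ \|u\|=1}u^\top A(w)u .$$

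**Theorem 2 (Existence of local optima).** Under the assumptions of Lemma 1(b), if $\Gamma>0$ and $6\Lambda\zeta<\Gamma^2$, there is a local optimum within angle $\arctan(3\zeta/\Gamma)$ of $w$.

This Kantorovich-type condition evaluates $A$ at one point only, and it yields a local optimum rather than just a critical point.

For example, let the patterns in the summation model be only nearly orthonormal, with $\|U^\top U-I\|=\epsilon$ for $U=[u_1,\dots,u_d]$. Let all $q_j$ lie in a fixed compact subset of $(0,q_*)$. At $w\propto U^{-\top}e_m$ the gate is exactly $\mathbb I[y_m>0]$, so

$$A(w)=U\big[(1-q_m)^2e_me_m^\top+q_m(I-e_me_m^\top)\big]U^\top.$$

Hence $\zeta=O(\epsilon)$, $\Gamma=(1-q_m)^2-q_m+O(\epsilon)$ and $\Lambda=O(1)$. For $\epsilon$ below a dimension-free constant, every pattern therefore has a local optimum within $O(\epsilon)$, even though $A$ is discontinuous.

### 3.3 The number of local optima

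Tian's two generative examples exhibit at most $d$ LMEs. The true maximum number of local optima is much larger.

**Theorem 3 (Sharp count).** Let $N\ge3(d-1)$. For every batch of $N$ samples in $\mathbb R^d$ and every $\alpha$, there are at most

$$4\left(\frac{2eN}{d-1}\right)^{d-1}$$

strict local optima. For $\alpha\equiv1$, some batch has at least $\big(\lfloor N/(d-1)\rfloor-2\big)^{d-1}$.

Thus $4(d-1)$ samples can already create $2^{d-1}$ strict local optima. A linear node has at most two.

## 4 Learning from random initialization

We now work in the latent summation model. The proofs are in Appendix B.

### 4.1 Local optima that are not patterns

**Proposition 1 (Mixed optima).** Suppose all $q_m$ equal a fixed rational number with denominator $n$. For every nonempty $T\subseteq\{1,\dots,d\}$ whose size is divisible by $n$, the vector $|T|^{-1/2}\sum_{m\in T}u_m$ is a strict local optimum. There are $(1+o(1))2^d/n$ such vectors.

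The patterns can thus form an exponentially small fraction of the local optima, and avoiding saddle points is not enough to find them.

### 4.2 Attractive basins

Let ${\rm Basin}(u_m)$ be the set of initial weights from which (2) converges to $u_m$. Divide the sphere into cells

$$\mathcal C_m=\Big\{w:\ \kappa_mu_m^\top w=\max_j\kappa_ju_j^\top w\Big\},$$

and let $\pi_m$ be the uniform probability of $\mathcal C_m$.

**Theorem 4 (Convergence without an initial guess).** Fix $0<q_-\le q_+<q_*$. There are constants $C,d_0$, depending only on $q_\pm$, with the following property. Let $d\ge d_0$, let all $q_j\in[q_-,q_+]$, and fix any $\eta\in(0,1]$ and any $m$. If $w(0)$ is uniform on $\mathcal C_m$, then with probability at least $1-C(\log d)^{-3/2}$,

$$\|w(t)-u_m\|\le\epsilon\quad\text{for all }\epsilon\in(0,1)\text{ and }t\ge\frac C\eta\left(\sqrt{\frac d{\log d}}+\log\frac1\epsilon\right).$$

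The threshold $q_*$ is sharp: if $q_m\ge q_*$ and $\eta<1$, then ${\rm Basin}(u_m)$ is countable.

So the basins coincide with the cells outside a set of total measure $O((\log d)^{-3/2})$. All other optima together attract at most that fraction of the sphere. Since $\kappa_m$ decreases with $q_m$, rarer patterns have larger cells. The proof also covers other latent distributions (Definition 2).

Intuitively, after rescaling, the small coordinates $v_i$ of the weight follow $\dot v_i=\kappa_iv_i^2$, and the first to blow up wins. This drift is only $O(\log d/d)$ at initialization, far below the usual $d^{-1/2}$ error of normal approximation. We show that the smallest coordinates stay close to an explicit curve with no arithmetic structure. This reduces the error due to discreteness to $O(1/(d\log^2d))$.

### 4.3 The effect of over-parameterization

**Corollary 1 (Width needed to learn every pattern).** In the setting of Theorem 4, initialize $K$ nodes independently and uniformly on the sphere, and let $d\to\infty$.

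(a) If $K\ge2\log d/\min_m\pi_m$, then with probability tending to one, every pattern is the limit of some node. In particular, $K\ge Cd^{(\kappa_{\max}/\kappa_{\min})^2}(\log d)^{3/2}$ suffices.

(b) If all $q_m$ are equal and $K=\lceil d\log d+sd\rceil$ for a fixed $s\in\mathbb R$, this probability tends to $\exp(-e^{-s})$.

This proves Tian's proposed explanation of width in his model. The limit in (b) is the coupon-collector law of Erdős & Rényi (1961).

**Scope.** Our results concern one ReLU layer with fixed $\alpha$ and no augmentation. Section 4 also uses uniform $\alpha$ and population gradients, and we have not optimized $d_0$.

## A Proofs for general data (Sec. 3)

The maps $A$, $g$ and $\mathcal E$ are positively homogeneous of degrees $0$, $1$ and $2$. The chain rule for each sample and Fubini's theorem give

$$\mathcal E(w+u)-\mathcal E(w)=\int_0^1u^\top g(w+su)\,ds. \tag{3}$$

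### A.1 One-sided effect of gating

**Proof of Lemma 1.** In this proof, a prime denotes evaluation at $x'$. For scalar functions $a,b$ of a sample, symmetry of $\alpha$ gives

$$\langle a,b\rangle:=\tfrac12\mathbb E[\alpha(a-a')(b-b')]=\mathbb E[\alpha\,a(b-b')].$$

Put $v=w+u$, $\theta_v=\mathbb I[v^\top x>0]$, $h_v=h(v^\top x)$, $s=|u^\top x|$, $F=\mathbb I[\theta_v\ne\theta_w]$ and $r=(\theta_v-\theta_w)v^\top x$. Checking the two ways in which a gate can change, we get

$$(\theta_v-\theta_w)u^\top x=Fs,\qquad 0\le r\le Fs,\qquad Fh_v\le Fs.$$

Also $h_v'\ge h_w'-s'$. Therefore

$$\begin{aligned}R_w(u)&=\langle\theta_vu^\top x,h_v\rangle-\langle\theta_wu^\top x,h_v-r\rangle\\&=\langle Fs,h_v\rangle+\langle r,\theta_wu^\top x\rangle\le\mathbb E\big[\alpha Fs\,(2s+2s'-h_w')\big].\end{aligned}$$

Let $m(x)=\mathbb E_{x'}[\alpha h_w']$. It is positive because $\alpha>0$ and $\mathcal E(w)>0$. Since $\alpha\le1$,

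$$R_w(u)\le\mathbb E\big[s\,(2s+2\mathbb Es-m(x))_+\big]. \tag{4}$$

With $X=\|x\|+\mathbb E\|x\|$, the right side is at most $2\|u\|^2\,\mathbb E\big[X^2\,\mathbb I[m(x)<2\|u\|X]\big]$. Dominated convergence gives (a).

For (b), apply $(a-m)_+\le a^2/(4m)$ in (4). Then use $m(x)\ge\alpha_0\mathbb Eh_w$ and $\mathbb E[s(s+\mathbb Es)^2]\le4\mathbb Es^3\le4M_3\|u\|^3$. ∎

### A.2 Local stability and existence

**Proof of Theorem 1.** Use the chart $v=w/(w_*^\top w)=w_*+u$, where $u\perp w_*$ and $\|u\|=\tan\angle(w,w_*)$. By homogeneity, (1) becomes $\dot v=g(v)-(w_*^\top g(v))v$. Since $w_*^\top g(v)=2\mathcal E(v)-u^\top g(v)$,

$$\frac12\frac d{dt}\|u\|^2=H(u):=(1+\|u\|^2)\,u^\top g(v)-2\mathcal E(v)\|u\|^2 .$$

By Lemma 1(a),

$$u^\top g(v)=u^\top A(w_*)u+R_{w_*}(u)\le(\lambda_2+o(1))\|u\|^2.$$

By continuity, $2\mathcal E(v)\to\lambda_1$ as $u\to0$. Thus $H(u)\le-(\lambda_{\rm gap}-\epsilon)\|u\|^2$ near $0$, which gives the rate. This bound is continuous in $u$, so it passes to limits and convex combinations of the vector field, and hence to Filippov solutions.

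By (3), for small $u\ne0$ and almost every $s\in(0,1)$,

$$\frac d{ds}\,\frac{\mathcal E(w_*+su)}{1+s^2\|u\|^2}=\frac{H(su)}{s(1+s^2\|u\|^2)^2}<0.$$

Hence $w_*$ is a strict local optimum. ∎

**Proof of Theorem 2.** If $\zeta=0$, then $w$ is an LME and Theorem 1 applies. Otherwise, (3) and Lemma 1(b) give

$$2\mathcal E(w+u)-(w+u)^\top A(w)(w+u)=2\int_0^1\frac{R_w(su)}s\,ds\le\tfrac23\Lambda\|u\|^3.$$

For $u\perp w$ it follows that

$$2\mathcal E(w+u)-2\mathcal E(w)(1+\|u\|^2)\le2\zeta\|u\|-\Gamma\|u\|^2+\tfrac23\Lambda\|u\|^3 .$$

At $\|u\|=3\zeta/\Gamma$ the right side equals $\zeta\|u\|(6\Lambda\zeta/\Gamma^2-1)<0$. So the maximum of $\mathcal E$ over the corresponding closed spherical cap is attained in its interior. ∎

### A.3 Counting local optima

**Proof of Theorem 3.** *Upper bound.* Partition the weights into faces according to the signs, in $\{-,0,+\}$, of their inner products with the samples. Each face is relatively open in a subspace, and $\mathcal E$ agrees on it with a quadratic form. A strict local optimum in the face is a simple top eigenvector of that form on the subspace. So each face contains at most two.

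A subspace of codimension $k\le d-1$ is determined by $k$ samples. By Schläfli's bound (Cover, 1965), $n$ hyperplanes through the origin cut $\mathbb R^D$ into at most $2\sum_{j<D}\binom nj$ regions. The number of faces meeting the sphere is therefore at most

$$2\sum_{k+j\le d-1}\binom Nk\binom{N-k}j=2\sum_{l\le d-1}2^l\binom Nl\le2\left(\frac{2eN}{d-1}\right)^{d-1}.$$

*Lower bound.* Let $n=\lfloor N/(d-1)\rfloor-2$ and $\beta=2(d-1)/N<1$. Define $B>0$ by $2B^2/N=\beta-\beta^2+\beta/N$. In an orthonormal basis $e_0,\dots,e_{d-1}$, take the samples

$$e_0\pm Be_j,\qquad \epsilon e_j-\epsilon^2(k-\tfrac12)e_0\qquad(1\le j\le d-1,\ 1\le k\le n),$$

and fill the batch with copies of $-e_0$.

Consider $v=e_0+\epsilon\sum_jt_je_j$ with $t\in[0,n]^{d-1}$. For small $\epsilon$, the activations are $1\pm\epsilon Bt_j$, $\epsilon^2(t_j-k+\frac12)_+$ and $0$. Put $\chi(s)=\sum_{k=1}^n(s-k+\frac12)_+$. The activations have mean $\beta+\epsilon^2\sum_j\chi(t_j)/N$ and second moment $\beta+2\epsilon^2B^2\|t\|^2/N+O(\epsilon^4)$. By the choice of $B$,

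$$2\mathcal E(v/\|v\|)=\beta-\beta^2+\frac{2\beta\epsilon^2}N\sum_j\Big(\frac{t_j^2}2-\chi(t_j)\Big)+O(\epsilon^4),$$

where the remainder also has Lipschitz constant $O(\epsilon^4)$ in $t$.

On $[0,n]$, $\chi$ is the piecewise linear interpolant of $s^2/2-1/8$ at the points of $\mathbb Z+\frac12$. If $s$ is at distance $r\le\frac12$ from this set, then

$$s^2/2-\chi(s)=\tfrac18-\tfrac12r(1-r)\le\tfrac18-\tfrac r4.$$

For small $\epsilon$, each of the $n^{d-1}$ points of $\{\frac12,\dots,n-\frac12\}^{d-1}$ is therefore a strict local optimum. ∎

## B Proofs for random initialization (Sec. 4)

Rotate so that $u_m=e_m$. For a weight $v$, put $Z=v^\top y$, $\bar h=\mathbb Eh(Z)$ and $f(z)=h(z)-\bar h\,\mathbb I[z>0]$. Then

$$g(v)=\mathbb E[yf(Z)].$$

Since $v^\top g(v)=\mathbb V[h(Z)]>0$ for $v\neq0$, iteration (2) is well defined. By homogeneity, we may rescale its iterates by any positive factors.

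### B.1 Mixed optima

**Proof of Proposition 1.** Let $w$ be the stated vector, $Z=w^\top y$, and $u\perp w$. Then $\sum_{i\in T}u_i=0$, so exchangeability and independence give $\mathbb E[u^\top y\mid Z]=0$. A sufficiently small $u$ does not change the sign of any nonzero value of $Z$. Expanding the variance gives

$$\mathcal E(w+u)=\mathcal E(w)-\tfrac12\bar h\,\mathbb E\big[|u^\top y|\,\mathbb I[Z=0]\big]+O(\|u\|^2).$$

The event $Z=0$ says that exactly $q|T|$ of the bits in $T$ equal one, and $q|T|$ is an integer strictly between $0$ and $|T|$. Suppose $u^\top y$ vanishes on this event. Flipping a bit outside $T$ shows that $u$ vanishes outside $T$. Swapping two unequal bits in $T$ shows that $u$ is constant on $T$. Hence $u=0$.

By compactness, the expectation above is at least a positive multiple of $\|u\|$, which proves strict optimality. The count follows by averaging $(1+\omega)^d$ over the $n$-th roots of unity $\omega$. ∎

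### B.2 One pattern in a Gaussian background

For a scalar latent variable $y$ independent of $G$, let $Z^\circ=ry+sG$ have density $p^\circ$. Define $\bar h^\circ$ and $f^\circ$ from $Z^\circ$ as above, and put

$$\lambda^\circ=\mathbb P[Z^\circ>0]-\bar h^\circ p^\circ(0),\qquad b^\circ=\tfrac12\big(p^\circ(0)+\bar h^\circ(p^\circ)'(0)\big),\qquad g^\circ=\mathbb E[yf^\circ(Z^\circ)].$$

For $s=1$ and $r>0$, write $\lambda(r)=\lambda^\circ$ and $\mu(r)=g^\circ/r$. These are the factors by which the gradient multiplies the background and the pattern.

**Definition 2 (Admissible family).** A weakly compact family of laws with mean $0$ and variance $1$, supported on $\{1/L\le|y|\le L\}$ for some $L$, is *admissible* if each law satisfies

$$\mathbb Ey^3>0,\qquad\mathbb V[h(y)]>\mathbb P[y>0],\qquad\mu(r)>|\lambda(r)|\ \text{ for all }r>0.$$

We prove the convergence statement of Theorem 4 for independent $y_i$ with laws in any admissible family. Below, $c,C>0$ depend only on the family. By continuity and compactness, the three inequalities hold with uniform margins, the last one on compact subsets of $(0,\infty)$.

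**Lemma 2 (The LME condition implies admissibility).** The standardized Bernoulli laws with $q\in[q_-,q_+]\subset(0,q_*)$ form an admissible family.

*Proof.* Only the last inequality needs proof. Put $p=1-q$. The condition $q<q_*$ is equivalent to $p-q>pq$. Write $r=t\sqrt{pq}$, so that $ry\in\{pt,-qt\}$. Define

$$\psi(x)=x\Phi(x)+\varphi(x),\qquad Q=\Phi(pt)-\Phi(-qt),\qquad P=q\varphi(pt)+p\varphi(qt).$$

Gaussian integration gives $\bar h^\circ=q\psi(pt)+p\psi(-qt)$ and

$$\mu=\frac{\psi(pt)-\psi(-qt)-\bar h^\circ Q}t,\qquad\lambda=q\Phi(pt)+p\Phi(-qt)-\bar h^\circ P .$$

Thus $\mu-\lambda=D_1-\bar h^\circ D_2$, where, with $k(x)=p-q-x/t$,

$$D_1=(p-q)Q-\frac{\varphi(qt)-\varphi(pt)}t=\int_{-qt}^{pt}k\varphi,\qquad D_2=\frac Qt-P=\int_{-qt}^{pt}k\varphi' .$$

We use four bounds.

1. The interval has midpoint $x_0=(p-q)t/2>0$. Reflection about $x_0$ gives $\int_{-qt}^{pt}(x-x_0)\varphi\le0$. Hence $D_1\ge(p-q)Q/2>0$.
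2. The product $k\varphi'$ is positive only on $[-qt,0]\cup[(p-q)t,pt]$, where $|k|$ integrates to $pqt$. Since $|\varphi'|\le\varphi(1)<\frac14$, we get $D_2\le pqt/4$.
3. The trapezoid bound for $e^{-x}$ on $[q^2t^2/2,p^2t^2/2]$ gives
$$\varphi(qt)-\varphi(pt)\le\frac{(p-q)t^2}2\cdot\frac{\varphi(qt)+\varphi(pt)}2\le\frac{(p-q)t^2}2P.$$
Hence $D_1\ge(p-q)t(D_2+P/2)$.
4. For $x\ge0$ we have $\psi(x)=x+\psi(-x)$ and $\psi(-x)\le\varphi(x)$. Hence $\bar h^\circ\le pqt+P$.

If $D_2\le0$, the first bound gives $\mu>\lambda$. If $D_2>0$, the other three give

$$\mu-\lambda\ge(p-q-pq)tD_2+P\big((p-q)t/2-D_2\big)>0 .$$

It remains to show $\mu>-\lambda$. Let $V(r)=\mathbb V[h(ry+G)]$. Then $V'=2r\mu$, and Gaussian integration by parts gives $V=\mathbb E[Z^\circ f^\circ(Z^\circ)]=r^2\mu+\lambda$. So $V/(1+r^2)$ has derivative $2r(\mu-\lambda)/(1+r^2)^2>0$, and

$$\mu\ge\frac{V(r)}{1+r^2}\ge V(0)=\frac12-\frac1{2\pi}>\frac13 .$$

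By Cauchy–Schwarz, $\varphi(x)^2=(\mathbb E[G\,\mathbb I[G>-x]])^2\le\Phi(x)$, so $P^2=(\mathbb E\varphi(ry))^2\le\mathbb E\Phi(ry)$. The fourth bound now gives

$$\lambda\ge-pqtP=-q^2\,pt\,\varphi(pt)-p^2\,qt\,\varphi(qt)\ge-\varphi(1)>-\tfrac14 .\qquad∎$$

### B.3 Expansion of the discontinuous gradient

Write $v=(r,\bar v)$ with $\bar v=(v_2,\dots,v_d)$. For an independent copy $y_i'$ of $y_i$, set

$$\nu_i(t)=\mathbb E\sin^2\frac{t(y_i-y_i')}2,\qquad\nu_v(\xi)=\sum_{i\ge2}\nu_i(\xi v_i).$$

Since $|\mathbb Ee^{{\rm i}ty_i}|^2=1-2\nu_i(t)$, we have $|\mathbb Ee^{{\rm i}ty_i}|\le e^{-\nu_i(t)}$. Moreover, $\sqrt{\nu_i}$ is $1$-Lipschitz, and $\nu_i(t)\ge t^2/4$ for $|t|\le1/L$.

**Definition 3 (Spread weights).** We call $v$ *$\delta$-spread* if $\nu_v(\xi)\ge\sqrt\xi/16$ for all $1\le\xi\le1/\delta$.

The lower bound on $\nu_i$ shows that

$$\|\bar v\|\ge\tfrac12\quad\Longrightarrow\quad v\text{ is }(L\|\bar v\|_\infty)\text{-spread}. \tag{5}$$

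**Lemma 3 (Gradient expansion).** Fix $R$, and allow constants to depend on it. Suppose $|r|\le R$, $\frac12\le\|\bar v\|\le2$, and $v$ is $\delta$-spread with $\delta\le1$. There are scalars $|\lambda_v|,|b_v|\le C$ and a vector $\omega$ with $\|\omega\|\le C\delta$ such that

$$g_i(v)=\lambda_vv_i+b_v\kappa_iv_i^2+O(|v_i|^3)+\omega_i\qquad(1\le i\le d).$$

As $\delta+\|\bar v\|_\infty\to0$, the difference between $(\lambda_v,b_v,g_1(v))$ and the values $(\lambda^\circ,b^\circ,g^\circ)$ for $Z^\circ=ry_1+\|\bar v\|G$ tends to zero uniformly.

The bound on $\omega$ is in Euclidean norm, with no factor depending on $d$. This is what allows us to propagate spreadness in Sec. B.5.

*Proof.* The characteristic function of $Z$, with any zero, one or two summands removed, is bounded in modulus by

$$Ce^{-\sqrt{|\xi|}/16}\qquad\text{for }|\xi|\le1/\delta. \tag{6}$$

Let $S$ be an independent variable with density $k(x)\propto(\sin(x/4)/x)^4$. Its characteristic function is supported in $[-1,1]$. Put $f_\delta(z)=\mathbb Ef(z+\delta S)$ and $\omega=\mathbb E[y\,(f-f_\delta)(Z)]$.

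*Smoothing error.* Symmetry of $S$ and the bound $k(x)\le C(1+|x|)^{-4}$ give

$$|f(z)-f_\delta(z)|\le\delta\,\mathbb E(S-|z|/\delta)_++\bar h\,\mathbb P[|S|\ge|z|/\delta]\le C(1+|z|/\delta)^{-2}. \tag{7}$$

Fix a unit vector $u$ and put $W=1+(u^\top y)^2$. Expand the square and use independence, (6) and $|\mathbb Ey_ie^{{\rm i}ty_i}|\le|t|$. For $|\xi|\le1/\delta$,

$$|\mathbb EWe^{{\rm i}\xi Z}|\le C\Big(2+\xi^2\big(\textstyle\sum_i|u_iv_i|\big)^2\Big)e^{-\sqrt{|\xi|}/16}\le C(1+\xi^2)e^{-\sqrt{|\xi|}/16}.$$

Since $k\ge c$ on $[-1,1]$, Fourier inversion gives, for every $z_0$,

$$\mathbb E\big[W\,\mathbb I[|Z-z_0|\le\delta]\big]\le C\,\mathbb E\Big[Wk\Big(\frac{Z-z_0}\delta\Big)\Big]\le C\delta\int_{|\xi|\le1/\delta}|\mathbb EWe^{{\rm i}\xi Z}|\,d\xi\le C\delta .$$

Summing over $z_0\in\delta\mathbb Z$ with the weights from (7) yields $|u^\top\omega|\le\mathbb E[W|f-f_\delta|(Z)]\le C\delta$. Hence $\|\omega\|\le C\delta$.

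*Taylor expansion.* By (6), $X_i=Z-v_iy_i+\delta S$ has a density $p_i$ with $|p_i|,|p_i'|,|p_i''|\le C$. The function $F_i(t)=\mathbb Ef(X_i+t)$ satisfies

$$F_i'(t)=\mathbb P[X_i+t>0]-\bar hp_i(-t),\qquad F_i''(t)=p_i(-t)+\bar hp_i'(-t),\qquad|F_i'''|\le C.$$

Therefore

$$\mathbb E[y_if_\delta(Z)]=\mathbb E[y_iF_i(v_iy_i)]=F_i'(0)v_i+\tfrac12F_i''(0)\kappa_iv_i^2+O(|v_i|^3).$$

Let $p$ be the density of $Z+\delta S$, and set

$$\lambda_v=\mathbb P[Z+\delta S>0]-\bar hp(0),\qquad b_v=\tfrac12\big(p(0)+\bar hp'(0)\big).$$

For every $i$, we have $\lambda_v=\mathbb EF_i'(v_iy_i)=F_i'(0)+O(v_i^2)$ and $2b_v=\mathbb EF_i''(v_iy_i)=F_i''(0)+O(|v_i|)$. This proves the expansion.

*Gaussian limit.* Take any sequence with $\delta+\|\bar v\|_\infty\to0$. Pass to a subsequence along which $r$, $\|\bar v\|$ and the law of $y_1$ converge. By Lindeberg's theorem, $(y_1,Z)$ and $(y_1,Z^\circ)$ have the same weak limit, whose second component has a density. Second moments are bounded, so $\bar h$, $g_1(v)$ and $\mathbb P[Z+\delta S>0]$ have the same limits as their Gaussian counterparts. The same holds for $p(0)$ and $p'(0)$ by Fourier inversion and dominated convergence using (6). ∎

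### B.4 Properties of the initialization

Take $v_i(0)=G_i/\sqrt d$ with independent standard Gaussians $G_i$, so the direction of $v(0)$ is uniform. From now on $d$ is large, and

$$\ell=\log d,\qquad a=\ell^{-2/3},\qquad\gamma=\ell^{-5/2},\qquad\delta=\frac1{d\ell^2},\qquad J=\{i:|G_i|\le a\}.$$

For $i\in J$ and $0\le\tau\le\sqrt d$, define the reference curve

$$\tilde v_i(\tau)=\frac{v_i(0)}{1-\tau\kappa_iv_i(0)} .$$

Its denominator lies in $[\frac12,\frac32]$.

**Lemma 4 (Generic initialization).** Fix $B\ge2$. The event $\mathcal G$ that all of the following hold has probability at least $1-3d^{1-B^2/2}$.

- (G1) $0.9\le\|v(0)\|\le1.1$, $\max_iG_i\ge\sqrt\ell$ and $\max_i|G_i|\le B\sqrt\ell$.
- (G2) $|J|\le ad$, and at most $d/\ell^9$ indices have $|G_i|>\ell^{1/8}$.
- (G3) For all $\tau\in[0,\sqrt d]$ and $\xi\in[d^{1/4},d^2]$,
$$\sum_{i\in J}\nu_i(\xi\tilde v_i(\tau))\ge ca\min(a^2\xi^2,d).$$

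*Proof.* The bound on $\max_i|G_i|$ fails with probability at most $2d^{1-B^2/2}$. The other parts of (G1) and (G2) fail with probability at most $e^{-d^c}$, by Gaussian norm concentration, independence and Hoeffding's inequality. Here we use $\mathbb P[G\ge\sqrt\ell]\ge c/\sqrt{d\ell}$, $\mathbb P[|G|\le a]\le0.8a$ and $\mathbb P[|G|>\ell^{1/8}]=o(\ell^{-9})$.

For (G3), fix $(\tau,\xi)$. The terms $\mathbb I[i\in J]\nu_i(\xi\tilde v_i(\tau))$ are independent and lie in $[0,1]$. On $[0,a]$, the map $G_i\mapsto\sqrt d\,\tilde v_i(\tau)$ is increasing with derivative at most $4$, and its image contains $[0,a]$. So each term has expectation at least

$$c\,\mathbb E\int_0^a\sin^2\frac{\xi x(y_i-y_i')}{2\sqrt d}\,dx\ge ca\min(a^2\xi^2/d,1).$$

The last step uses $\int_0^a\sin^2(tx)\,dx\ge ca\min(a^2t^2,1)$, $\mathbb E(y_i-y_i')^2=2$ and $|y_i|\le L$.

The mean of the sum is thus at least $ca\min(a^2\xi^2,d)\ge d^{1/3}$. By the Chernoff bound, the sum is below half its mean with probability at most $e^{-d^{1/3}/8}$. Both sides of (G3) are $d^{O(1)}$-Lipschitz in $(\tau,\xi)$. A union bound over a grid of polynomial size finishes the proof, after decreasing $c$. ∎

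### B.5 Convergence from a generic initialization

The constant $B$ will be chosen in Sec. B.6, depending only on the admissible family.

**Lemma 5 (The leading coordinate wins).** Suppose $\mathcal G$ holds and $\kappa_iG_i\le(1-\gamma)\kappa_1G_1$ for all $i\ge2$. Then $w(t)\to e_1$ at the rate stated in Theorem 4.

*Proof.* Put $z=\kappa_1v_1(0)$. By (G1) and the gap assumption,

$$c\sqrt{\ell/d}\le z\le C\sqrt{\ell/d},\qquad\text{so}\qquad\delta/z^2=O(\ell^{-3})=o(\gamma). \tag{8}$$

In particular $1\notin J$. We divide the trajectory into three phases.

**Phase 1: reaching constant correlation.** At $r=0$ we have $\lambda^\circ=\frac12-\frac1{2\pi}$ and $b^\circ=\varphi(0)/(2s)$. Choose a small constant $r_0\le\frac12$ such that $\lambda^\circ,b^\circ\ge c$ for $0\le r\le r_0$ and $\frac12\le s\le2$. We apply Lemma 3 with $R=1$ and rescale the iteration as

$$v(t+1)=\frac{(1-\eta)v(t)+\eta g(v(t))}{1-\eta+\eta\lambda_{v(t)}},\qquad s_t=\frac{\eta b_{v(t)}}{1-\eta+\eta\lambda_{v(t)}},\qquad\tau_t=\sum_{k<t}s_k .$$

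We claim the following, up to and including the first time at which $v_1(t)>r_0$:

1. $v_1(0)\le v_1(t)\le2r_0$ and $\tau_t\le(1+\gamma/2)/z$;
2. $\|\bar v(t)\|_\infty\le\ell^4/\sqrt d$;
3. $\frac12\le\|\bar v(t)\|\le2$;
4. $v(t)$ is $\delta$-spread.

Assume the claims hold at all times $k<t$, which is vacuous for $t=0$. For these times, Lemma 3 gives $c\le\lambda_{v(k)},b_{v(k)}\le C$. Hence $c\eta\le s_k\le C\eta$, and

$$v_i(k+1)=v_i(k)+s_k\big[\kappa_iv_i(k)^2+O(|v_i(k)|^3)+\omega_i(k)\big],\qquad\|\omega(k)\|\le C\delta, \tag{9}$$

where $\omega(k)$ absorbs the factor $1/b_{v(k)}$. We now prove the four claims at time $t$, in order.

*Claim 1.* Put $z_k=\kappa_1v_1(k)$. As long as $z_k\ge z$, (8) and (9) give

$$z_{k+1}=z_k+s_kz_k^2(1+\vartheta_k),\qquad|\vartheta_k|\le Cz_k+\gamma/8.$$

For sufficiently small $r_0$, it follows that $z_k(1+s_kz_k/2)\le z_{k+1}\le2z_k$. So $z_k$ increases, $v_1(t)\le2r_0$, and $\sum_{k<t}s_kz_k\le C\log(z_t/z)\le C\ell$. Moreover,

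$$\frac1{z_k}-\frac1{z_{k+1}}=\frac{s_k(1+\vartheta_k)}{1+s_kz_k(1+\vartheta_k)}\ge s_k(1-\gamma/8-Cz_k).$$

Summing gives $(1-\gamma/8)\tau_t\le1/z+C\ell$. Since $z\ell=o(\gamma)$, Claim 1 follows. In particular,

$$\tau_t\le C\sqrt{d/\ell}\le\sqrt d. \tag{10}$$

*Claim 2.* For $k\le t$, define a barrier $M_k$ by

$$\frac1{M_k}=\frac1{(1-\gamma)z}-(1+\gamma/8)\tau_k .$$

By Claim 1, $(1-\gamma)z\le M_k\le4z/\gamma$. Also $M_{k+1}\ge M_k+(1+\gamma/8)s_kM_k^2$, and (8) gives $C(M_k^3+\delta)\le\gamma M_k^2/8$.

The map $x\mapsto x+s_k(x^2+C|x|^3)$ is increasing on a fixed neighborhood of zero. Induction using (9) therefore gives, for all $i\ge2$ and $k\le t$,

$$\kappa_iv_i(k)\le M_k\le C\ell^3/\sqrt d.$$

In the other direction, (9) gives $v_i(k+1)\ge v_i(k)-Cs_k\delta$, so $v_i(t)\ge-B\sqrt{\ell/d}-C\delta\tau_t$. This proves Claim 2.

*Claim 3.* Let $x$ be either $a$ or $\ell^{1/8}$, and suppose $|G_i|\le x$. Note that $\delta\le x^2/d$. By (9), (10) and induction on $k\le t$,

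$$|v_i(k)-v_i(0)|\le C\tau_k\frac{x^2}d\le\frac{Cx^2}{\sqrt{d\ell}}\le\frac x{\sqrt d}. \tag{11}$$

Thus the coordinates with $|G_i|\le\ell^{1/8}$ move by $O(\ell^{-1/4})$ in Euclidean norm. By (G2) and Claim 2, the remaining coordinates of $\bar v$ have norm at most $\ell^{-1/2}$ at times $0$ and $t$. Hence $\|\bar v(t)\|=\|v(0)\|+o(1)$, which proves Claim 3.

*Claim 4.* For $i\in J$ and $k\le t$, both $|v_i(k)|$ and $|\tilde v_i(\tau_k)|$ are at most $2a/\sqrt d$, the former by (11). The reference curve satisfies

$$\tilde v_i(\tau_{k+1})=\tilde v_i(\tau_k)+s_k\big[\kappa_i\tilde v_i(\tau_k)^2+O(|\tilde v_i(\tau_k)|^3)\big].$$

Let $\Delta_k^2=\sum_{i\in J}(v_i(k)-\tilde v_i(\tau_k))^2$. Subtracting from (9) and using $|J|\le ad$ gives

$$\Delta_{k+1}\le(1+Cs_k/\sqrt d)\Delta_k+Cs_k(a^{7/2}/d+\delta).$$

Since $\Delta_0=0$ and $a^{7/2}/d\le\delta$, (10) yields $\Delta_t\le C\delta\sqrt{d/\ell}$.

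For $d^{1/4}\le\xi\le1/\delta$, (G3) and the Lipschitz property of $\sqrt{\nu_i}$ give

$$\sqrt{\nu_{v(t)}(\xi)}\ge c\sqrt a\,\min(a\xi,\sqrt d)-\xi\Delta_t .$$

Here $\xi\Delta_t\le C\min(\xi/\sqrt d,\sqrt{d/\ell})$. This is negligible compared with the first term, because $a^3d\to\infty$ and $a\ell\to\infty$. Hence

$$\nu_{v(t)}(\xi)\ge ca\min(a^2\xi^2,d)\ge\sqrt\xi.$$

The range $1\le\xi\le d^{1/4}$ is covered by (5) and Claims 2 and 3. This completes the induction.

Since $\tau_t\ge c\eta t$, (10) shows that Phase 1 ends within $C\eta^{-1}\sqrt{d/\ell}$ steps. From then on, rescale the iterate to $v=(1,u)$. At the end of Phase 1,

$$\|u\|\le2/r_0,\qquad\|u\|_\infty\le C\ell^4/\sqrt d .$$

**Phase 2: shrinking the background.** Let $\epsilon_1>0$ be the constant chosen in Phase 3, which does not depend on this phase. While $\epsilon_1\le\|u\|\le2/r_0$, apply Lemma 3 to $v/\|u\|$, with $r=1/\|u\|$ and the spread parameter from (5). By homogeneity,

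$$g(1,u)=\big(\hat\mu,\ \hat\lambda u+\omega\big),\qquad\|\omega\|\le C\|u\|_\infty,$$

where $\hat\mu-\mu(r)\to0$ and $\hat\lambda-\lambda(r)\to0$ uniformly as $\|u\|_\infty\to0$. Here $\omega$ also absorbs the quadratic and cubic terms. The next iterate is

$$u^+=\frac{(1-\eta+\eta\hat\lambda)u+\eta\omega}{1-\eta+\eta\hat\mu}.$$

Admissibility gives $\mu(r)\ge|\lambda(r)|+c$ on $[r_0/2,1/\epsilon_1]$. So there is a constant $\epsilon_2>0$ such that, whenever $\|u\|_\infty\le\epsilon_2$, the denominator lies in $[c,C]$ and

$$\|u^+\|\le(1-c\eta)\|u\|,\qquad\|u^+\|_\infty\le(1+C\eta)\|u\|_\infty .$$

Over $O(1/\eta)$ steps, $\|u\|_\infty$ grows by at most a constant factor, so it stays below $\epsilon_2$ for large $d$. Hence $\|u\|<\epsilon_1$ after $O(1/\eta)$ steps.

**Phase 3: local convergence.** Let $\|u\|\le1$. Write $Z=y_1+Y$ with $Y=\sum_{i\ge2}u_iy_i$, and put $\theta=\mathbb I[Z>0]$ and $\theta_*=\mathbb I[y_1>0]$. On the event $F=\{\theta\ne\theta_*\}$, we have $|Y|\ge1/L$ and $|Z|\le|Y|$. Since $\mathbb EY^4\le C\|u\|^4$, it follows that $\mathbb E[(1+Z^2)\mathbb I_F]\le C\|u\|^4$.

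The variables $y_i$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\|g(v)-A(e_1)v\|\le\big\|\theta(Z-\mathbb E\theta Z)-\theta_*(Z-\mathbb E\theta_*Z)\big\|_{L^2}\le C\|u\|^2 .$$

The matrix $A(e_1)$ is diagonal. Its first entry is $\lambda_1=\mathbb V[h(y_1)]$, and all others equal $\lambda_2=\mathbb P[y_1>0]\le\lambda_1-c$. For a sufficiently small constant $\epsilon_1$ and $\|u\|\le\epsilon_1$,

$$\|u^+\|\le\frac{1-\eta+\eta\lambda_2+C\eta\|u\|}{1-\eta+\eta\lambda_1-C\eta\|u\|^2}\,\|u\|\le(1-c\eta)\|u\| .$$

Since $\|w-e_1\|\le\|u\|$, adding the lengths of the three phases proves the lemma. ∎

### B.6 Basins and width

**Proof of Theorem 4.** Put $\bar\Phi=1-\Phi$ and $X=\max_{j\ne m}\kappa_jG_j/\kappa_m$, so that $\pi_m=\mathbb E\bar\Phi(X)$. With probability at least $\frac12$, all $G_j$ with $j\neq m$ are at most $\sqrt{2\ell}$. Hence

$$\pi_m\ge\tfrac12\bar\Phi\Big(\frac{\kappa_{\max}}{\kappa_m}\sqrt{2\ell}\Big)\ge c\,\ell^{-1/2}d^{-(\kappa_{\max}/\kappa_m)^2}. \tag{12}$$

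We can therefore choose $B$ in Lemma 4, depending only on the family, so that $\mathbb P[\mathcal G^c]\le\pi_m/\ell^2$.

Let $E_m=\{(1-\gamma)G_m\ge X\}$. The bound $\varphi(x)/\bar\Phi(x)\le1+x$ for $x\ge0$ gives

$$\bar\Phi\big(x/(1-\gamma)\big)\ge(1-C\gamma\ell)\,\bar\Phi(x)\qquad\text{for }0\le x\le B\sqrt\ell\,\kappa_{\max}/\kappa_m .$$

The same inequality is immediate for $x<0$, and $X$ exceeds the upper limit only on $\mathcal G^c$. Thus

$$\mathbb P[E_m\cap\mathcal G]\ge(1-C\gamma\ell)\pi_m-2\mathbb P[\mathcal G^c]\ge(1-C\ell^{-3/2})\pi_m .$$

On $E_m\cap\mathcal G$, the initial direction lies in $\mathcal C_m$, and Lemma 5 applies after relabeling. Dividing by $\pi_m$ proves the convergence statement for every admissible family. By Lemma 2, this includes the Bernoulli model.

For sharpness, suppose $q_m\ge q_*$ and $\eta<1$. The data have finite support and $y_m\ne0$, so $A(w)=A(u_m)$ near $u_m$. There, one step multiplies $\tan\angle(w,u_m)$ by

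$$\frac{1-\eta+\eta q_m}{1-\eta+\eta(1-q_m)^2}\ge1 .$$

A trajectory can therefore converge to $u_m$ only by reaching it exactly. The matrices $(1-\eta)I+\eta A(w)$ are invertible and take finitely many values. So each point has finitely many preimages under (2), and the basin is countable. ∎

**Proof of Corollary 1.** For (a), Theorem 4 and a union bound show that some pattern is missed with probability at most

$$d\exp\big(-(1-o(1))K\min_m\pi_m\big)\to0.$$

The explicit width follows from (12).

For (b), symmetry shows that the $d$ disjoint basins have a common measure $\beta$. By Theorem 4, $(1-C\ell^{-3/2})/d\le\beta\le1/d$. Hence $K\beta=\ell+s+o(1)$ and $K\beta^2\to0$. The $k$-th factorial moment of the number of missed patterns is

$$d(d-1)\cdots(d-k+1)\,(1-k\beta)^K\longrightarrow e^{-ks}.$$

This number therefore converges in law to a Poisson variable with mean $e^{-s}$, which equals zero with probability $\exp(-e^{-s})$. ∎
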